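# How Many Levels Can a Temporal Difference V-Cycle Have?

Claude

*Autonomous unpublished manuscript*

**Key Words:** Multigrid, temporal difference learning, non-reversible Markov chains, sectorial matrices.

## Abstract

We determine how deep a hierarchy the sequential multigrid TD(λ) algorithm of Ziv and Shimkin can safely use. Let γ be the discount factor, $L$ the number of levels, and $\kappa=\gamma(1-\lambda)/(1-\gamma^2\lambda)$. Suppose that the stages lengthen as the gain decreases. If $\kappa\le 1/(\sqrt L+c)$, where $c$ is an absolute constant, the algorithm converges for every ergodic chain and every hierarchy. Its mean rate is then controlled by that of the symmetrized problem. If $\kappa>1/\sqrt L$, it can diverge, although it is on-policy and each level converges in isolation. For the damped V-cycle with exact subspace solves, the threshold is exactly $1/\sqrt L$.

## 1. Introduction

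Ziv and Shimkin (2005) proposed two ways to run TD(λ) on a hierarchy of basis functions. One updates all levels at once and is always convergent. The other, SeqMGTD(λ), visits the levels in the order of a multigrid V-cycle. For this version they showed that each level converges on its own, and left the complete cycle open. They also noted that multigrid theory mostly requires symmetry, while multigrid practice tolerates departures from it.

We ask how much asymmetry a V-cycle tolerates when nothing is assumed about its hierarchy. The answer depends on the depth. The worst-case asymmetry of TD(λ) is measured by

$$\kappa(\gamma,\lambda)=\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda},\tag{1}$$

and we show that its critical value $\kappa_L$ for $L\ge2$ levels satisfies

$$\sqrt L\ \le\ 1/\kappa_L\ \le\ \sqrt L+c .$$

Thus, for small κ, the largest safe depth is $\kappa^{-2}(1+O(\kappa))$. With six levels, the number used in the experiments of Ziv and Shimkin, SeqMGTD(0) can diverge at every discount factor above $0.41$.

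For reversible chains TD is a gradient method (Ollivier, 2018), and the symmetric theory of subspace correction applies (Xu & Zikatanov, 2002). The classical nonsymmetric results treat the skew part as a lower-order term of an elliptic operator, and need a sufficiently fine coarsest grid (Cai & Widlund, 1993; Bramble, Kwak & Pasciak, 1994). The recent algebraic V-cycle bounds of Nabben and Rooch (2026) assume a smoothing property at each level. Zhang and Benzi (2009) prove convergence for specially structured splittings of non-Hermitian matrices. Wong (2026) exhibits V-cycle divergence in a different setting, that of cell-centred discretizations.

To our knowledge, no sharp condition was known for nonsymmetric V-cycles over arbitrary hierarchies. A direct perturbation argument cannot supply one, since the symmetric cycle may contract arbitrarily slowly.

Sections 2 and 3 reduce the learning algorithm to a matrix product. Section 4 treats exact solves, where the source of the square root is easiest to see. Section 5 proves convergence of the learning algorithm, and Section 6 constructs the divergent examples.

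## 2. TD(λ) and Sectorial Matrices

A fixed policy induces a finite, irreducible and aperiodic chain $(s_t)$ with transition matrix $P$ and bounded rewards $r_t$. Let $D$ be the diagonal matrix of its stationary distribution. Let Φ be a feature matrix of full column rank, with rows $\phi(s)^T$. For $\gamma\in(0,1)$ and $\lambda\in[0,1]$, TD(λ) converges to the solution $\theta^*$ of $A\theta=b$ (Tsitsiklis & Van Roy, 1997), where

$$A=\Phi^TD\,M(P)\,\Phi,\qquad M(z)=\frac{1-\gamma z}{1-\gamma\lambda z}.$$

With $z_t$ the eligibility trace, $A$ and $b$ are the stationary means of $A_t=z_t(\phi(s_t)-\gamma\phi(s_{t+1}))^T$ and $z_tr_t$.

For any complex square matrix $A$, write

$$a(x,y)=y^*Ax,\qquad a(x)=a(x,x).$$

We call $A$ **κ-sectorial**, where $\kappa=\sin\omega$ and $0\le\omega<\pi/2$, if $a(x)\ne0$ and $|\arg a(x)|\le\omega$ for every complex $x\neq0$. Throughout, $\tau=\tan\omega$.

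Split $A=S+K$ into Hermitian and skew-Hermitian parts, and put $\|x\|^2=x^*Sx$ and $k(x,y)=y^*Kx$. For a κ-sectorial matrix,

$$a(x,y)=\overline{a(y,x)}+2k(x,y),\qquad |k(x,y)|\le\tau\|x\|\,\|y\|.\tag{2}$$

The Euclidean inner product is $\langle x,y\rangle=y^*x$. Its norm and the induced matrix norm are denoted by $|\cdot|$.

**Lemma 1.** *The TD(λ) matrix is $\kappa(\gamma,\lambda)$-sectorial.*

**Proof.** With $\kappa=\kappa(\gamma,\lambda)$,

$$M(z)=\frac{1-\gamma^2\lambda}{1-\gamma^2\lambda^2}\Big(1-\kappa\,\frac{z-\gamma\lambda}{1-\gamma\lambda z}\Big).\tag{3}$$

The matrix $P$ is nonexpansive in the $D$-weighted norm. So is $(P-\gamma\lambda I)(I-\gamma\lambda P)^{-1}$, because

$$\|(I-\gamma\lambda P)u\|_D^2-\|(P-\gamma\lambda I)u\|_D^2=(1-\gamma^2\lambda^2)(\|u\|_D^2-\|Pu\|_D^2)\ge0.$$

Hence, for $x\ne0$, $a(x)$ is a positive multiple of a point in the disk with center 1 and radius κ. □

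Our convergence results use only sectoriality, so any smaller κ that is valid for the chain at hand may be substituted. For a reversible chain one may take $\kappa=0$.

## 3. The Sequential Multigrid Algorithm

The levels are $\ell=0,\dots,L-1$. Their features are $\Phi_0=\Phi$ and $\Phi_{\ell+1}=\Phi_\ell I_{\ell+1}^\ell$, where the interpolators have full column rank. Let $I_\ell^0=I_1^0\cdots I_\ell^{\ell-1}$, with $I_0^0=I$.

One cycle of SeqMGTD(λ) consists of stages at levels $0,1,\dots,L-1,\dots,1,0$. A stage at level ℓ runs TD(λ) on its own parameter $\theta_\ell$, with the residual of the finer levels as reward. In terms of the total parameter $\theta=\sum_{j\le\ell}I_j^0\theta_j$, the update is

$$\theta:=\theta+\alpha\,I_\ell^0(I_\ell^0)^T(z_tr_t-A_t\theta).$$

Passing between levels leaves θ unchanged. The samples come from one trajectory, and the traces may be either reset or retained between stages.

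Following a suggestion of Ziv and Shimkin, we lengthen the stages as the gain decreases. In cycle $k$ each stage uses $m_k$ samples, where $\sum_k1/m_k<\infty$. The gain at level ℓ is $\beta_\ell/m_k$, with arbitrary constants $\beta_\ell>0$. The gains are therefore square summable but not summable. For notational convenience, the gain of the single coarsest stage is written as $2\beta_{L-1}/m_k$. Define

$$C_\ell=\beta_\ell I_\ell^0(I_\ell^0)^T,\qquad T_\ell=e^{-C_\ell A},\qquad E=T_0\cdots T_{L-1}T_{L-1}\cdots T_0,\tag{4}$$

and let ρ denote the spectral radius.

**Proposition 1.** *If $\rho(E)<1$, then $\theta\to\theta^*$ with probability 1. If $\rho(E)>1$ and $\min_km_k$ is large enough, then for Lebesgue-almost every initial vector the iterates are unbounded with probability 1.*

**Proof.** Let $w_t=z_tr_t-A_t\theta^*$ and $X_t=(A_t-A,w_t)$. These variables are bounded. The chain mixes geometrically and the trace forgets geometrically. Hence, within a stage, the conditional mean of $X_{t+j}$ given the history up to time $t$ decays geometrically in $j$, uniformly in that history. A sum of $j$ consecutive terms therefore has second moment $O(j)$.

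Fix a stage of the cycle and a rational $u\in[0,1]$. By Chebyshev's inequality and the Borel–Cantelli lemma, the sum of the first $\lfloor um_k\rfloor$ terms of that stage in cycle $k$ is $o(m_k)$ with probability 1. Boundedness makes this uniform in $u$.

If the error $\theta-\theta^*$ equals $x$ at the start of the stage, its increments during the stage are $O((1+|x|)/m_k)$. Summation by parts and Gronwall's inequality show that it stays within $o(1)(1+|x|)$ of $e^{-uC_\ell A}x$, with $2C_\ell$ in place of $C_\ell$ at the coarsest level. Cycle $k$ thus acts as $x\mapsto E_kx+\zeta_k$, where $E_k\to E$ and $\zeta_k\to0$ with probability 1. The first claim follows by using a norm in which $E$ is a strict contraction.

Now let $\rho(E)>1$. Write $x=x'+x''$, where $x'$ is the spectral component for the eigenvalues of maximal modulus. In suitable norms, $E$ expands the first component by at least $\rho_1$ and the second by at most $\rho_2$, with $1<\rho_2<\rho_1$. Every matrix close to $E$ then preserves the cone in which the first component dominates, and expands that component by a fixed factor greater than 1.

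If all $m_k$ are large, every single update is invertible. It follows that the products $E_k\cdots E_1$ are unbounded. On almost every sample path, the initial vectors with bounded orbits therefore lie in a proper affine subspace. Fubini's theorem completes the proof. □

## 4. The V-Cycle with Exact Solves

Let $V_0,\dots,V_{L-1}$ be subspaces, not necessarily nested, that together span the space. An exact Galerkin correction on $V_\ell$ maps the error $x$ to $Q_\ell x$, defined by

$$x-Q_\ell x\in V_\ell,\qquad a(Q_\ell x,v)=0\quad\text{for all }v\in V_\ell.$$

Put $E_\infty=Q_0\cdots Q_{L-1}\cdots Q_0$. When the sum of the subspaces is direct, this is symmetric block Gauss–Seidel iteration.

**Lemma 2.** *Let $A$ be κ-sectorial, let $g=Q_\ell h$, and let $|\psi|<\pi/2-\omega$. Then*

$$\operatorname{Re}e^{i\psi}a(h)\ge\Big(1-\frac{\kappa^2}{\cos^2\psi}\Big)\operatorname{Re}e^{i\psi}a(g).$$

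**Proof.** By continuity we may assume $\omega>0$. Set $\varphi=\pi/2-\omega$ and

$$p_\pm=\frac{\sin(\varphi\pm\psi)}{\sin2\varphi}>0,\qquad v=\frac{p_+p_-\sin2\varphi}{\cos\psi},\qquad t_\pm=\mp\frac{iv\,e^{\pm i\varphi}}{p_\pm}.$$

Then $p_+e^{i\varphi}+p_-e^{-i\varphi}=e^{i\psi}$ and $v^2/(p_+p_-)=1-\kappa^2/\cos^2\psi$. Expanding and using $a(g,h)=a(g)$, we find that the terms in $a(h,g)$ cancel and

$$\sum_\pm p_\pm e^{\pm i\varphi}a(h-t_\pm g)=e^{i\psi}\Big(a(h)-\frac{v^2}{p_+p_-}a(g)\Big).$$

Both terms on the left have nonnegative real part. □

**Theorem 1.** *Let $A$ be κ-sectorial, with $L\ge2$ and $L\kappa^2<1$. Put $s=(1-L\kappa^2)/(1-\kappa^2)$. Every eigenvalue μ of $E_\infty$ satisfies*

$$\mu\ne1,\qquad\operatorname{Re}(1-\mu)\ge s\,|1-\mu|^2.$$

*Consequently, the damped cycle $I-t(I-E_\infty)$ converges for $0<t<2s$. No damping is needed if $(2L-1)\kappa^2<1$.*

**Proof.** Write $n=L-1$, so that $s=1-n\tau^2$. The case $\mu=0$ is trivial. Otherwise an eigenvector $e_0$ satisfies $Q_0e_0=e_0$. Define the errors on the way down and up by

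$$e_j=Q_je_{j-1},\qquad f_n=e_n,\qquad f_j=Q_jf_{j+1},$$

so that $f_0=\mu e_0$. We compare the two legs through $g_j=e_j-f_j$ and $h_j=e_{j-1}-f_j$. These satisfy

$$g_j=Q_jh_j,\qquad g_{j-1}=Q_{j-1}h_j.$$

The Galerkin conditions give

$$a(e_{j-1},g_{j-1})-a(e_j,g_j)=a(e_{j-1}-e_j,h_j)=a(h_j-g_j,h_j)=a(h_j)-a(g_j).$$

Since $g_n=0$, summation yields

$$(1-\bar\mu)\,a(e_0)=\sum_{j=1}^n\big(a(h_j)-a(g_j)\big).\tag{5}$$

Let $\psi=-\arg a(e_0)$, $H_j=\operatorname{Re}e^{i\psi}a(h_j)$ and $G_j=\operatorname{Re}e^{i\psi}a(g_j)$. As $|\psi|\le\omega<\pi/4$, the form $\operatorname{Re}e^{i\psi}a(\cdot)$ is positive definite. Lemma 2 gives

$$H_j\ge(1-\tau^2)\max(G_{j-1},G_j).$$

Let $G_l$ be the largest of $G_0,\dots,G_n$. For $j\le l$ we have $H_j-G_j\ge-\tau^2G_l$. For $j>l$ we have $H_j-G_j\ge G_{j-1}-G_j-\tau^2G_l$. Hence (5) implies

$$\operatorname{Re}(1-\mu)\,|a(e_0)|\ge(1-n\tau^2)G_l\ge sG_0=s|1-\mu|^2|a(e_0)|.$$

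If $\mu=1$, this forces all $g_j=0$, and (5) then forces all $h_j=0$. Thus $e_0$ is fixed by every $Q_j$. Since the subspaces span, $a(e_0)=0$, a contradiction.

Finally, $|1-t(1-\mu)|^2\le1-t(2s-t)|1-\mu|^2$, which gives the statements on damping. □

## 5. Convergence of SeqMGTD(λ)

The stages of the learning algorithm are inexact, and their accuracy may vary arbitrarily between directions. We therefore need estimates that are uniform in $C_\ell$.

In this section $A$ is any complex κ-sectorial matrix. A *stage* is a matrix $T=e^{-CA}$ with $C$ Hermitian positive semidefinite. A *$j$-level cycle* is a product $T_1\cdots T_jT_j\cdots T_1$ of stages. No nesting is assumed.

### 5.1 Adding one level

Let $q(z)=z/(e^z-1)$, with $q(0)=1$.

**Lemma 3.** *There is an absolute constant $c_0$ such that $|q(G)-q(H)|\le c_0\tau$ whenever $G$ is κ-sectorial, $H$ is its Hermitian part, and $\tau\le1/2$.*

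**Proof.** Let Γ be the boundary of the sector $|\arg(z+1)|\le\pi/4$. This sector contains both spectra in its interior, and $q$ is holomorphic and exponentially decaying on it.

Put $J=(I+H)^{1/2}$. A point $h\ge0$ has distance $(1+h)/\sqrt2$ from Γ, so $|J(z-H)^{-1}J|\le\sqrt2$ on Γ. Also $|J^{-1}(G-H)J^{-1}|\le\tau$ and $|J^{-1}|\le1$. A Neumann series gives

$$|(z-G)^{-1}-(z-H)^{-1}|\le\frac{2\tau}{1-\sqrt2\,\tau}\le7\tau\qquad(z\in\Gamma).$$

Cauchy's formula proves the claim with $c_0=\frac7{2\pi}\int_\Gamma|q(z)|\,|dz|$. □

The property we carry from level to level is a variant of firm nonexpansiveness (see Bauschke & Combettes, 2011), with the form $a$ in place of an inner product. Define

$$W_\sigma(x,f)=a(x,x-f)-\sigma\,a(x-f).$$

Call a matrix $X$ **$(\sigma,\psi)$-firm** if $\operatorname{Re}e^{i\psi}W_\sigma(x,Xx)\ge0$ for all $x$. The next lemma shows that applying the same stage before and after $X$ lowers σ by only about $\tau^2$.

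**Lemma 4.** *Let $c_1=c_0+3$, $\tau\le1/2$ and $0<\sigma<1$. Assume that*

$$p:=\cos\psi-\frac{c_1\tau}{\sqrt{\sigma(1-\sigma)}}>0.$$

*If $X$ is $(\sigma,\psi)$-firm and $T$ is a stage, then $TXT$ is $(\sigma-\tau^2/p^2,\psi)$-firm.*

**Proof.** The case $C=0$ is immediate. Otherwise write $C=\Psi\Psi^*$ with Ψ of full column rank. The matrix $G=\Psi^*A\Psi$ is κ-sectorial, and we denote its Hermitian part by $H$. The exponential series gives

$$T=I-\Psi G^{-1}(I-e^{-G})\Psi^*A.\tag{6}$$

Fix $x$, and let $e=Tx$, $y=Xe$ and $f=Ty$. By (6), the two corrections have the form $d=x-e=\Psi\xi$ and $d'=y-f=\Psi\xi'$, where

$$\Psi^*Ae=q(G)\xi,\qquad\Psi^*Af=q(G)\xi'.\tag{7}$$

Put $g=e-f$, $h=x-f=g+d$ and $z=(1-\sigma)d-\sigma d'$. Direct expansion shows that $\Delta=W_\sigma(x,f)-W_\sigma(e,y)$ equals

$$(1-\sigma)a(d)+\sigma a(d')+a(z,g)+a\big((1-\sigma)e+\sigma f,\ d+d'\big).$$

Apply (2) to $a(z,g)$ and then use (7). This gives

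$$\Delta=(1-\sigma)a(d)+\sigma a(d')+2k(z,g)+\mathcal N(q(G)),\tag{8}$$

where

$$\mathcal N(N)=\big\langle(1-\sigma)\xi-\sigma\xi',\,N(\xi-\xi')\big\rangle+\big\langle N((1-\sigma)\xi+\sigma\xi'),\,\xi+\xi'\big\rangle.$$

For Hermitian $N$ the mixed terms cancel, leaving $\mathcal N(N)=2(1-\sigma)\langle N\xi,\xi\rangle+2\sigma\langle N\xi',\xi'\rangle$. Accordingly, set

$$Y=H+2q(H)=H\coth(H/2),\qquad F=(1-\sigma)\langle Y\xi,\xi\rangle+\sigma\langle Y\xi',\xi'\rangle,$$

and write $v=\sqrt{\sigma(1-\sigma)}$. Since $Y\succeq H$, we have $(1-\sigma)\|d\|^2+\sigma\|d'\|^2\le F$. Therefore

$$\|z\|\le\sqrt F,\qquad|(1-\sigma)k(d,d)+\sigma k(d',d')|\le\tau F,\qquad|2k(z,d)|\le2\tau F/v.$$

Since also $Y\succeq2I$, Lemma 3 and the Cauchy–Schwarz inequality give

$$|\mathcal N(q(G))-\mathcal N(q(H))|\le2c_0\tau\big((1-\sigma)|\xi|+\sigma|\xi'|\big)\big(|\xi|+|\xi'|\big)\le c_0\tau F/v.$$

Thus (8) differs from $F+2k(z,h)$ by at most $c_1\tau F/v$, and

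$$\operatorname{Re}e^{i\psi}\Delta\ge pF-2\tau\sqrt F\,\|h\|\ge-\tau^2\|h\|^2/p.$$

Moreover, $\operatorname{Re}e^{i\psi}a(h)\ge(\cos\psi-\tau)\|h\|^2\ge p\|h\|^2$. The claim now follows from the firmness of $X$ and the identity

$$W_{\sigma-\tau^2/p^2}(x,f)=W_\sigma(e,y)+\Delta+(\tau^2/p^2)\,a(h).\qquad\square$$

**Lemma 5.** *Let $0<\delta<1$, $\tau\le\delta/(64c_1)$, $\psi^2\le\delta/8$ and $j\tau^2\le1-\delta$. Then every $j$-level cycle is $(\sigma,\psi)$-firm for all $\sigma\le1-\delta-j\tau^2$.*

**Proof.** The identity matrix is firm for every σ. Start from $\sigma_0=1-\delta/4$ and apply Lemma 4 repeatedly, obtaining $\sigma_{l+1}=\sigma_l-\tau^2/p_l^2$. Write $v_l=\sqrt{\sigma_l(1-\sigma_l)}$.

Suppose that $m\le j$ and that $\sigma_0,\dots,\sigma_{m-1}$ lie in $[\delta/4,1-\delta/4]$. For $l<m$ we then have

$$1-p_l\le\frac\delta{16}+\frac{c_1\tau}{v_l}\le\frac18,\qquad\text{so}\qquad p_l^{-2}\le1+\frac{3\delta}{16}+\frac{3c_1\tau}{v_l}.$$

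The points $\sigma_l$ are at least $\tau^2$ away from each other and from 0 and 1. Attach to each an interval of length $\tau^2$ pointing toward the nearer endpoint. These intervals do not overlap, and so

$$\sum_{l<m}\frac{\tau^2}{v_l}\le\int_0^1\frac{du}{\sqrt{u(1-u)}}=\pi.$$

It follows that

$$\sigma_m\ge1-\frac\delta4-m\tau^2-\frac{3\delta}{16}-3\pi c_1\tau\ge1-m\tau^2-\frac{3\delta}4\ge\frac\delta4.$$

The induction thus reaches $m=j$. Decreasing σ preserves firmness, because $\operatorname{Re}e^{i\psi}a(\cdot)\ge0$. □

### 5.2 The complete cycle

Let $E_{\rm sym}$ be the product (4) with $S$ in place of $A$. Its stages are self-adjoint and nonexpansive for $\|\cdot\|$, and the finest is a strict contraction. Hence $\rho(E_{\rm sym})<1$. This is the quantity that symmetric multigrid theory estimates.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Suppose that $A$ is κ-sectorial and $\varepsilon:=1-L\kappa^2\ge c\kappa$. Then, for every $L$-level hierarchy and all gain constants $\beta_\ell$,*

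$$1-\rho(E)\ \ge\ \frac{\varepsilon^2}{153}\,\big(1-\rho(E_{\rm sym})\big),\tag{9}$$

*and SeqMGTD(λ) converges to $\theta^*$ with probability 1. In particular, this holds for every chain if $\kappa(\gamma,\lambda)\le1/(\sqrt L+c)$.*

**Proof.** Put $R=1+\varepsilon/4$ and $\tau'=R\tau/(1-R\tau)$. With absolute implied constants,

$$L\tau'^2=(1-\varepsilon)R^2(1+O(\kappa))\le1-\varepsilon/2+O(\kappa),\qquad(L+1)\tau^2=1-\varepsilon+O(\kappa^2).$$

Since $\kappa\le\varepsilon/c$, a sufficiently large $c$ ensures

$$\omega\le\tau\le\tau'\le\frac{\varepsilon}{512c_1},\qquad L\tau'^2\le1-\frac\varepsilon8,\qquad(L+1)\tau^2\le1-\frac{3\varepsilon}4.\tag{10}$$

We shall use Lemma 5 with $\delta=\varepsilon/8$. Fix an eigenvalue μ of $E$. It is nonzero, since $E$ is invertible.

*Step 1: μ is not close to 1.* For complex ζ with $|\zeta|<R$, the matrix $A_\zeta=S+\zeta K$ is sectorial, and the tangent of its angle is at most $\tau'$. Let $E_\zeta$ be the product (4) formed with $A_\zeta$. By (10) and Lemma 5, it is $(0,0)$-firm with respect to $A_\zeta$. For each fixed vector $r$, the harmonic function

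$$U(\zeta)=\operatorname{Re}\,r^*(I-E_\zeta)A_\zeta^{-1}r$$

is therefore nonnegative on this disk. Harnack's inequality and the self-adjointness of $E_{\rm sym}$ give

$$U(1)\ge\frac{R-1}{R+1}\,U(0)\ge\frac\varepsilon9\,(1-\rho(E_{\rm sym}))\,r^*S^{-1}r.$$

Take $r=Ax$, where $x$ is an eigenvector for μ. Then $U(1)\le|1-\mu|\,|a(x)|$, while $r^*S^{-1}r\ge|a(x)|^2/\|x\|^2\ge|a(x)|$. Hence

$$|1-\mu|\ge\frac\varepsilon9\,(1-\rho(E_{\rm sym}))>0.\tag{11}$$

*Step 2: cutting the cycle at its middle level.* Let $j=\lfloor L/2\rfloor$. By a cyclic shift of its factors, $E$ has the same spectrum as $E''E'$, where

$$E'=T_j\cdots T_{L-1}T_{L-1}\cdots T_j,\qquad E''=T_{j-1}\cdots T_0T_0\cdots T_{j-1}.$$

Both are cycles with at most $(L+1)/2$ levels. By (10) and Lemma 5, both are $(\sigma,\psi)$-firm for $\sigma=\frac12+\frac\varepsilon4$ and all $|\psi|\le\varepsilon/8$.

Write $\mu=\nu^2$ with $\operatorname{Re}\nu\ge0$. Choose nonzero $u,u'$ with $E'u=\nu u'$ and $E''u'=\nu u$. Set

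$$x=\tfrac12(1-\nu)(u+u'),\qquad y=\tfrac12(1+\nu)(u-u'),\qquad w=\frac{1+\nu}{1-\nu}.$$

By (11), $\nu\ne\pm1$, so $x$ and $y$ are not both zero. Also,

$$|w|\ge1,\qquad\cos(\arg w)=\frac{1-|\mu|}{|1-\mu|}.\tag{12}$$

We have $u-\nu u'=x+y$ and $u'-\nu u=x-y$. The mixed terms cancel in the sum $W_\sigma(u,\nu u')+W_\sigma(u',\nu u)$, and firmness yields

$$\operatorname{Re}e^{i\psi}\Big[\Big(w-\frac\varepsilon2\Big)a(x)+\Big(\frac1w-\frac\varepsilon2\Big)a(y)\Big]\ge0\qquad(|\psi|\le\varepsilon/8).\tag{13}$$

*Step 3: μ is not close to the unit circle.* Let $\chi=\varepsilon/16$, and suppose that $|\arg w|\ge\pi/2-\chi$. Choose $|\chi'|\le\chi$ with $\operatorname{Re}(e^{i\chi'}w)\le0$. Put $\psi=\chi'-\arg a(x)$, with the convention $\arg0=0$. Since $\omega\le\chi$, this ψ is allowed in (13).

The first term of (13) contributes at most $-\frac\varepsilon2|a(x)|\cos\chi$. For the second, note that $|\psi+\arg a(y)|\le3\chi$ and $|1/w|\le1$. It therefore contributes at most

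$$\Big(\sin4\chi-\frac\varepsilon2\cos3\chi\Big)|a(y)|,$$

and this coefficient is negative. The sum is negative, contradicting (13).

Hence $|\arg w|<\pi/2-\chi$, and (12) gives

$$1-|\mu|\ge|1-\mu|\sin\chi\ge\frac\varepsilon{17}\,|1-\mu|.$$

Together with (11), this proves (9). Convergence follows from Proposition 1. The last assertion follows from Lemma 1, since $\kappa\le1/(\sqrt L+c)$ implies $L\kappa^2+c\kappa\le1$. □

## 6. A Divergent Example

We now show that the constant in $1/\sqrt L$ cannot be improved, for any $L\ge2$. In the example, part of the error travels around a closed loop during each cycle. The intermediate levels lengthen this loop in small steps, and the skew part of $A$ converts its area into growth of a slowly varying component.

**Theorem 3.** *Let $L\ge2$.*

*(i) If $1/\sqrt L<\kappa<1$, there are a κ-sectorial matrix on $\mathbb C^3$ and $L$ spanning subspaces for which $E_\infty$ has an eigenvalue with real part greater than 1.*

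*(ii) If $\kappa(\gamma,\lambda)>1/\sqrt L$, then for any gain constants there are a finite chain with positive transition probabilities and an $L$-level hierarchy for which $E$ has such an eigenvalue. The number of features halves from each level to the next.*

*In both cases no damping of the cycle restores convergence. In case (ii), SeqMGTD(λ) diverges in the sense of Proposition 1.*

**Proof.** (i) Put $n=L-1$. On $\mathbb C^2$ take

$$a(u,v)=e^{i\omega}u_1\bar v_1+e^{-i\omega}u_2\bar v_2,\qquad g=(1,1),\qquad d=i\tau\,(1,-e^{-2i\omega}).$$

Then

$$a(g,d)=0,\quad a(g)=2\cos\omega,\quad a(d)=2\tau^2\cos\omega,\quad a(d,g)=-4e^{-i\omega}\sin^2\omega.$$

Consequently $Z=a(nd+g,\,d+g)$ satisfies

$$\operatorname{Re}(e^{i\omega}Z)=2\cos^2\omega-2n\sin^2\omega=2(1-L\kappa^2)<0.\tag{14}$$

Let $U_0=U_n=\mathbb C^2$, and let $U_j=\mathbb Cd$ for $0<j<n$. Define targets $y_j=jd$ for $j<n$ and $y_n=nd+g$, and linear functionals $l_j(v)=-e^{-i\omega}\,\overline{a(y_j,v)}$. For small $\eta>0$, equip $\mathbb C\oplus\mathbb C^2$ with the κ-sectorial form

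$$\tilde a\big((t,u),(t',u')\big)=\eta^{-1}e^{-i\omega}\,t\,\overline{t'}+a(u,u'),$$

and take $V_j=\{(\eta\,l_j(v),v):v\in U_j\}$. The subspaces $V_0$ and $V_n$ already span.

The correction $Q_j$ adds a vector $(\eta\,l_j(v),v)\in V_j$, chosen so that the resulting point $(t,u)$ satisfies

$$a(u-ty_j,v')=0\quad\text{for all }v'\in U_j.$$

This description extends analytically to $\eta=0$, where $E_\infty(t,u)=(t,0)$. That matrix has the simple eigenvalue 1, with right eigenvector $(1,0)$ and with the coordinate $t$ as left eigenvector. The perturbed eigenvalue is therefore

$$\mu=1+\eta\sum_{\rm stages}l_j(v)+O(\eta^2),$$

where the increments $v$ are computed at $\eta=0$, starting from $(1,0)$.

On the way down, $u$ visits $0,d,\dots,(n-1)d$ and then $nd+g$. On the way up it visits $(n-1)d+g,\dots,d+g$, because $a(g,d)=0$, and finally returns to 0. Each intermediate level makes the increments $d$ and $-d$, whose contributions cancel. Also $l_0=0$. The sum thus equals $l_n(d+g)=-\overline{e^{i\omega}Z}$. By (14),

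$$\operatorname{Re}\mu=1+2\eta(L\kappa^2-1)+O(\eta^2)>1$$

for small η.

(ii) Choose ω with $1/\sqrt L<\sin\omega<\kappa(\gamma,\lambda)$, and take the example of part (i). After rescaling the first coordinate, its matrix is $A_\star=\operatorname{diag}(e^{-i\omega},e^{i\omega},e^{-i\omega})$.

Let $\Pi_\ell$ be the orthogonal projection onto $V_\ell$. By (6), $e^{-t\Pi_\ell A_\star}\to Q_\ell$ as $t\to\infty$. Choose $t$ large and then $t'>0$ small, and set $B_\ell=t\Pi_\ell+t'I$. These matrices are positive definite. By continuity, the cycle with stages $e^{-B_\ell A_\star}$ still has an eigenvalue with real part greater than 1.

It remains to realize this cycle by a Markov chain. By (3), there is a $z$ with $|z|<1$ and $M(z)=re^{i\omega}$ for some $r>0$. For large $N\ge3$, $z$ is interior to the convex hull of the $N$-th roots of unity. Hence $z=\mathbb E\,e^{2\pi iX/N}$ for a random variable $X$ with full support on $\mathbb Z_N$.

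Let $J=3\cdot2^{L-1}$. Consider the chain on $\mathbb Z_N^J$ whose coordinates move independently, with increments distributed as $-X$ in coordinates 1 and 3, and as $X$ in the others. Its transition probabilities are positive and its stationary distribution is uniform. Identify $\mathbb C^J$ with $\mathbb R^{2J}$, and define real features by

$$(\Psi x)(s)=\sqrt2\,\operatorname{Re}\sum_{j=1}^Jx_je^{2\pi is_j/N}.$$

These features are $D$-orthonormal, and $P$ acts on each coordinate $x_j$ as multiplication by $z$ or $\bar z$. So $\Psi^TDM(P)\Psi$ is block diagonal, with block $rA_\star$ on the first three complex coordinates.

At level ℓ, keep the first $3\cdot2^{L-1-\ell}$ complex coordinates, and transform the first three by $(B_\ell/(r\beta_\ell))^{1/2}$. The resulting features are linearly independent, and their spans are nested with halving dimensions. They are therefore related by full-rank interpolators.

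In the coordinates of Ψ, the first block is invariant and $T_\ell$ acts on it as $e^{-B_\ell A_\star}$. A complex matrix retains its eigenvalues when regarded as a real one, so $E$ has the required eigenvalue. □

A lookup table at the finest level does not prevent this behavior. If such a level is placed above the example with a small gain constant, the unstable eigenvalue persists by continuity.

## 7. Concluding Remarks

The simultaneous and sequential multigrid algorithms use the same features and have the same fixed point, but only the sequential one has a depth limit. By (1) and Theorem 3, a guarantee for all chains and hierarchies with $L\ge2$ levels requires

$$1-\lambda\le\frac{1-\gamma^2}{\gamma(\sqrt L-\gamma)}.$$

By Theorem 2, the same inequality with $\sqrt L+c$ in place of $\sqrt L$ is sufficient. Deeper hierarchies thus need longer eligibility traces. Below the threshold, (9) transfers any convergence estimate for the symmetrized cycle to the non-reversible problem. This bound concerns the mean cycle and does not measure sampling noise.

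Two issues remain open. First, our constant $c$ is large, and we have not decided the undamped behavior for $1/(\sqrt L+c)<\kappa\le1/\sqrt L$. Second, the divergent examples use ill-conditioned features. Restricted hierarchies, such as those produced by state aggregation or by a particular algebraic multigrid setup, may tolerate more asymmetry.
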